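# Flat Posteriors and the Critical Window of the All-or-Nothing Transition in Group Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** In group testing, $k=n^{\theta+o(1)}$ infected individuals must be found among $n$ from the results of $m$ pooled tests. For the constant-column design with about half of the tests positive, Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik (2022) proved an all-or-nothing transition: with $(1-\varepsilon)k\log_2(n/k)$ tests, every estimator has vanishing correlation with the truth. We sharpen this theorem in two ways, for every $\theta\in(0,1)$ and every limiting fraction of positive tests in $(0,1)$. First, "nothing" holds for each individual. Below the threshold, every one of the $N$ individuals who avoid all negative tests has posterior infection probability $(1+o(1))k/N$. Thus not even one infected individual can be found, and the COMP algorithm is asymptotically Bayes-optimal. Second, the number $M$ of positive tests decides which phase occurs, through a comparison of $\ln\binom mM$ with a deterministic threshold at precision $k^{1/2-\Omega(1)}$. Outside one degenerate case, this gives a Gaussian critical window of explicit width.

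## 1 Introduction

Group testing, which goes back to Dorfman [Dor43], is a way of screening a population for a rare disease with few tests (see [AJS19] for a survey). Among $n$ individuals, $k$ are infected, and a test on a pool reveals whether the pool has an infected member. We study the *constant-column design*, in which each individual is placed in $\Delta$ random tests out of $m$, in the regime $k=n^{\theta+o(1)}$.

Coja-Oghlan, Gebhard, Hahn-Klimroth, Wein and Zadik [CGH+22, Theorem 3.1] proved that this design has an *All-or-Nothing* (AoN) transition when $\Delta$ is tuned to make about half of the tests positive. Put $m_{\inf}=k\log_2(n/k)$. With $(1+\varepsilon)m_{\inf}$ tests almost all infected individuals can be found, while with $(1-\varepsilon)m_{\inf}$ tests every estimator has correlation $o(1)$ with the truth.

This leaves two questions. Vanishing correlation is compatible with identifying $k/\ln n$ infected individuals with certainty, so how much can be learned below the threshold? And what happens between $(1-\varepsilon)m_{\inf}$ and $(1+\varepsilon)m_{\inf}$?

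*Our first main result* (Theorem 3.1) determines all posterior marginals below the threshold. Those who take part in a negative test are healthy. We show that all other individuals have the same posterior infection probability, up to a factor $1+n^{-\Omega(1)}$. This replaces the bound $o(1)$ on the optimal correlation by its exact asymptotic value. It also shows that naming one infected individual has the same threshold as naming almost all of them.

*Our second main result* (Theorem 3.3) describes the transition itself. Even inside the critical window, a typical instance lies in one of the two extreme phases, and the number of positive tests tells which. The optimal success probability follows the normal distribution function across the window (Corollary 3.4).

Both results hold for every $\theta\in(0,1)$ and every density of the design.

### 1.1 Relation to Prior Work

**All-or-Nothing in group testing.** For the Bernoulli design, AoN was proved by [TAS20] for $k=n^{o(1)}$. It was extended by [NZ21] to all sublinear $k$, provided that a test is negative with probability at most $1/2$. For the constant-column design, the theorem of [CGH+22] is the strongest statement we know of, and it is contained in Theorem 3.1. Later work on such designs, including [CS24] for noisy tests and [HMR26] for threshold tests, determines first-order thresholds.

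**Finding one infected individual.** For the Bernoulli design with $(1-\varepsilon)m_{\inf}$ tests and $k=o(n^{\varepsilon/(1+\varepsilon)})$, [TAS20, Theorem 7] shows that no individual can be certified as infected. The proof uses that the instance is indistinguishable from noise. That route is closed to us for large $\theta$, where detection is easy far below $m_{\inf}$ [CGH+22, Theorem 3.2].

Nor does flatness follow from AoN. In the Bernoulli design with $ck\ln(n/k)$ tests and $c<1/\ln2$, fix $t>1/(c\ln^22)$ and take $\theta$ close to $1$. By the estimates of [CGH+22, Section 9.1], many individuals lie in at least $tc\ln 2\,\ln(n/k)$ tests, all of them positive, and almost all such individuals are infected.

**Techniques.** Our changes of measure are versions of the planting trick of [ACO08], which [CGH+22] also use. The function $G$ of Section 4 is the conditional mutual information familiar from [SC16, CS24]. We compare the largest of a family of counts with a typical one by exchanging one vertex at a time. This idea comes from work on Shamir's problem [JKV08, Kah19]. Here the exchange step rests on Talagrand's inequality and an overlap bound, in place of entropy estimates. Corollary 3.4 has the form of the normal approximation in channel coding [PPV10].

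### Notation

Asymptotics refer to $n\to\infty$, and $\tilde O$ hides powers of $\ln n$. We put $\lambda=\ln^3n$. An event holds *with high probability* (w.h.p.) if its probability is $1-o(1)$, and *with overwhelming probability* (w.o.p.) if its probability is $1-e^{-\Omega(\lambda)}$. We write $h$ for the binary entropy in nats, $\Phi$ for the standard normal distribution function, and $U-b+a$ for $(U\setminus\{b\})\cup\{a\}$.

## 2 Getting Started

**Constant-column design.** Fix constants $\theta\in(0,1)$ and $c,\nu>0$, and let
$$k=n^{\theta+o(1)},\qquad m=(c+o(1))\,k\ln(n/k),\qquad \Delta=(c\nu+o(1))\ln(n/k).\tag{2.1}$$
Individual $i\in[n]$ joins the tests in $A_i$, where the $A_i$ are independent uniform $\Delta$-subsets of $[m]$. The infected set $\sigma$ is an independent uniform $k$-subset of $[n]$. For $\tau\subseteq[n]$ put $Y(\tau)=\bigcup_{i\in\tau}A_i$. We observe $k$, the design, and the set $Y=Y(\sigma)$ of positive tests. Let $M=|Y|$. A given test is negative with probability
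$$q=q_m=(1-\Delta/m)^k=e^{-\nu}+o(1).$$
The model of [CGH+22] is the case $\nu=\ln2$.

**Solutions and survivors.** A *solution* is a $k$-set $\tau$ with $Y(\tau)=Y$, and $Z$ is the number of solutions. The posterior is uniform on solutions. Hence the posterior infection probability $\mu_i$ of individual $i$ is the fraction of solutions containing $i$. Call $i$ a *survivor* if $A_i\subseteq Y$, and let $N$ be the number of survivors. All other individuals have $\mu_i=0$. The COMP algorithm [CCJS11] outputs the set of survivors.

**Objectives.** The *correlation* of a nonempty estimate $\tau$ is $|\tau\cap\sigma|/\sqrt{|\tau|k}$. Approximate recovery asks for correlation $1-o(1)$ and weak recovery for correlation $\Omega(1)$. We describe the two phases by the following events.

- $\mathsf{Nothing}$: every survivor $i$ satisfies $|\mu_iN/k-1|\le\sqrt{k/N}\,\ln^3n$.
- $\mathsf{All}_\varepsilon$: all but an $\exp(-k^\varepsilon)$ fraction of the solutions $\tau$ satisfy $|\tau\setminus\sigma|\le k^{1-\varepsilon}$.

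## 3 Main Results

### 3.1 The Two Phases

**Theorem 3.1.** *Fix $\theta\in(0,1)$ and $c,\nu>0$. There is an $\varepsilon>0$ such that the following holds.*

*(a) (Nothing) If $m\,h(q)\le\ln\binom nk-k^{1-\varepsilon}$, then $\mathsf{Nothing}$ holds w.o.p.*

*(b) (All) If $m\,h(q)\ge\ln\binom nk+k^{1-\varepsilon}$, then w.o.p. every solution $\tau$ has $|\tau\setminus\sigma|\le k^{1-\varepsilon}$.*

In particular, (a) applies whenever $c<c_{\inf}:=1/h(e^{-\nu})$, and (b) applies whenever $c>c_{\inf}$.

**Corollary 3.2.** *In case (a), the quantity $\Gamma:=n(1-q)^\Delta/k$ is $n^{\Omega(1)}$. Among all algorithms, efficient or not:*

- *the largest probability of naming one infected individual is $(1+o(1))/\Gamma$, attained by a random survivor;*
- *the largest expected correlation is $(1+o(1))/\sqrt\Gamma$, attained by COMP.*

For $\nu=\ln2$, the optimal correlation is therefore $(k/n)^{(1-c\ln^22)/2+o(1)}$.

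### 3.2 The Critical Window

Define
$$\kappa=\min\{c\nu e^{-\nu},\;1+c\nu\ln(1-e^{-\nu})\},\qquad \chi=\nu-(1-e^{-\nu}-\nu e^{-\nu})\ln(e^\nu-1).$$
We have $\chi>0$ because $\ln(e^\nu-1)<\nu$ and its coefficient lies in $(0,1)$. Section 4 shows that $\kappa>0$ for $c\le c_{\inf}$.

**Theorem 3.3.** *Fix $\theta\in(0,1)$, $\nu>0$ and $c=c_{\inf}$, together with sequences $k,\Delta$ as in (2.1). There are $\varepsilon>0$ and a deterministic sequence $\Xi$ with $|\Xi|\le k^{1-\varepsilon}$, not depending on $m$, with the following property. For every sequence $m$ as in (2.1), w.h.p. both implications*
$$\ln\binom mM\le\ln\binom nk+\Xi-k^{1/2-\varepsilon}\ \Longrightarrow\ \mathsf{Nothing},$$
$$\ln\binom mM\ge\ln\binom nk+\Xi+k^{1/2-\varepsilon}\ \Longrightarrow\ \mathsf{All}_\varepsilon$$
*hold. If $\theta<2\kappa/(1+2\kappa)$, one may take $\Xi=0$.*

For $\nu=\ln2$ the last condition reads $\theta<0.380\ldots$. For larger $\theta$ we do not obtain a closed form for $\Xi$.

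Let $m^*\sim c_{\inf}k\ln(n/k)$ solve $m^*h(q_{m^*})=\ln\binom nk+\Xi$. Put $q_*=q_{m^*}$ and
$$V=\big(q_*(1-q_*)+q_*^2\ln q_*\big)\ln^2\frac{1-q_*}{q_*}.$$

**Corollary 3.4.** *Suppose that $|q_*-1/2|\ge k^{-\varepsilon}$, and let $m=m^*+(x+o(1))\sqrt{m^*V}/\chi$ for a fixed $x\in\mathbb R$. For every fixed $\alpha\in(0,1)$, the largest probability with which an algorithm achieves correlation at least $\alpha$ tends to $\Phi(x)$. So does the largest probability of naming one infected individual.*

The hypothesis on $q_*$ is automatic for $\nu\ne\ln2$. For $\nu=\ln2$ it fails only if $k^{-1}\ln\binom nk$ is within $\tilde O(k^{-\varepsilon})$ of the integer $\Delta$. In that degenerate case Theorem 3.3 bounds the width of the window by $\tilde O(k^{1/2-\varepsilon})$, but we do not determine its shape.

## 4 Background on the Solution Space

### 4.1 Parameters and Typical Instances

For $\alpha\in[0,1]$ let $G(\alpha)=e^{-\nu\alpha}h(e^{-\nu(1-\alpha)})$. The derivative
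$$G'(\alpha)=-\nu\sum_{j\ge1}j^{-1}e^{-\nu j+\nu\alpha(j-1)}$$
is strictly decreasing, and $G(1)=0$. Therefore
$$G(\alpha)>(1-\alpha)G(0)\quad\text{for }0<\alpha<1.\tag{4.1}$$
Also $\nu\ln(1-e^{-\nu})=G'(0)>-G(0)=-1/c_{\inf}$, which gives $\kappa>0$ for $c\le c_{\inf}$.

We assume $c\le c_{\inf}$ unless stated otherwise. Fix any $\gamma\in(0,1)$ with $\gamma\theta<\kappa(1-\theta)$, and set
$$r=k^{1-\gamma},\qquad \eta=k^{-\gamma/5},\qquad p=(1-q)^\Delta,\qquad \beta=\ln\frac{1-q}{q},\qquad \Lambda=\ln\binom nk-\ln\binom mM.$$
Recall that $\Gamma=np/k$. The choice of $\gamma$ gives
$$\Gamma\ge k^\gamma n^{\Omega(1)},\qquad e^{-\nu}\Delta\ge\gamma\ln k+\Omega(\ln n).\tag{4.2}$$

We will also apply our lemmas to instances with $k$, $k-1$ or $k-2$ infected individuals in a population of size $\Theta(n)$, keeping $m,\Delta,r,\eta,\lambda$ fixed. These instances satisfy (2.1) with the same constants, and all bounds hold for them uniformly.

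The *private tests* of $i\in\tau$ are those in $Y(\tau)\setminus Y(\tau\setminus\{i\})$. Put $\pi_u=\binom\Delta uq^u(1-q)^{\Delta-u}$ and $p_Y=\binom M\Delta/\binom m\Delta$.

**Lemma 4.1.** *The following hold w.o.p.*

*(a) $p_Y=(1+\tilde O(k^{-1/2}))p$, and $\ln\binom mM=mh(q)-\beta(M-\mathbb EM)+\tilde O(1)$, where $M-\mathbb EM=\tilde O(\sqrt k)$.*

*(b) $N-k=(1+\tilde O((k\Gamma)^{-1/2}))(n-k)p_Y$, and each test contains $O(\Gamma)$ survivors.*

*(c) For each $u$, the number of members of $\sigma$ with exactly $u$ private tests is $k\pi_u+\tilde O(\sqrt k)$.*

*Proof.* We have $\mathbb EM=(1-q)m$, so (a) follows from Fact A.1, Stirling's formula and a Taylor expansion of $h$.

Given the columns of $\sigma$, healthy individuals survive independently with probability $p_Y$. Each is a survivor in a given positive test with probability $p_Y\Delta/M$. The number of infected individuals in a test is binomial with bounded mean. Chernoff bounds now give (b).

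For (c), w.o.p. any $k-1$ infected individuals miss $qm+\tilde O(\sqrt k)$ tests. The remaining one then has $u$ private tests with probability $(1+\tilde O(k^{-1/2}))\pi_u$. Changing one column changes the private tests of at most $2\Delta+1$ members of $\sigma$, so McDiarmid's inequality applies. ∎

### 4.2 Overlaps

Call a solution $\tau$ *near* if $|\tau\setminus\sigma|<r$, *far* if $|\tau\cap\sigma|<r$, and *intermediate* otherwise. The near solutions form the *cluster* of $\sigma$, whose size we denote by $C$.

**Lemma 4.2.** *The following hold with probability $1-e^{-\Omega(r)}$.*

*(a) No solution has $r\le|\tau\setminus\sigma|\le2r$.*

*(b) $Z\ge e^{\Lambda-r}$, and at most $e^{-r}Z$ solutions are intermediate.*

*(c) If $\Lambda\le-r\ln^2n$, then $Z=C$.*

*Proof.* **Expansion.** Choose a small constant $\rho>0$ and then a sufficiently small constant $\delta>0$. We claim that with probability $1-e^{-\Omega(r)}$ every $S\subseteq\sigma$ satisfies
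$$m-|Y(S)|=me^{-\nu|S|/k}+o(m),\tag{4.3}$$
$$|Y\setminus Y(S)|\ge\rho j\Delta\quad\text{if } j:=k-|S|\in[r,\delta k].\tag{4.4}$$
For (4.3), use Fact A.1 with deviation $m/\ln^{1/4}n$ and a union bound over $2^k$ sets.

For (4.4), condition on a value of $Y(S)$ satisfying (4.3). The expected number of tests outside $Y(S)$ hit by $\sigma\setminus S$ lies between $(e^{-\nu}-O(\delta))j\Delta$ and $j\Delta$. By Fact A.1, the failure probability is at most
$$\exp\big(-(e^{-\nu}-O(\delta)-\rho\ln(e/\rho))j\Delta\big).$$
There are at most $(ek^\gamma)^j$ such sets $S$, so (4.2) proves the claim.

**First moments.** Condition on $\sigma$ and its columns, assuming (4.3) and (4.4). Let $E_\ell$ be the expected number of solutions with $|\tau\cap\sigma|=\ell$. If $\tau\cap\sigma=S$, the law of $Y(\tau)\setminus Y(S)$ is invariant under permutations of $[m]\setminus Y(S)$. Hence
$$E_\ell\le\binom k\ell\binom n{k-\ell}\max_{|S|=\ell}\binom{m-|Y(S)|}{m-M}^{-1}.$$

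For $\ell\le\delta k$, the bound $|Y(S)|\le\ell\Delta$ gives
$$E_\ell\le e^\Lambda\binom k\ell\Big(\frac k{n-k}\Big)^\ell\Big(\frac m{M-\delta k\Delta}\Big)^{\ell\Delta}\le e^\Lambda\binom k\ell\Big(\frac{n^{O(\delta)}}\Gamma\Big)^\ell.$$
By (4.2), this is at most $e^\Lambda k^r$ for $\ell<r$, and at most $e^\Lambda n^{-\Omega(r)}$ for $r\le\ell\le\delta k$.

For $\ell=\alpha k$ with $\delta\le\alpha\le1-\delta$, (4.3) and (4.1) give
$$\ln E_\ell\le(1-\alpha)\ln\binom nk-mG(\alpha)+o(m)\le(1-\alpha)\Lambda-\Omega(m).$$

For $j=k-\ell\in[r,\delta k]$, put $u=\lceil\rho j\Delta\rceil$. Since $\rho$ is small, $(m-M)/u\ge k/j$. By (4.4), $\binom{m-|Y(S)|}{m-M}\ge\binom{m-M+u}{u}\ge(k/j)^{\rho j\Delta}$. For small $\delta$ we obtain
$$E_\ell\le\big(e^2(n/k)\,\delta^{\rho\Delta-2}\big)^j\le n^{-j}.$$

**Conclusion.** Markov's inequality gives (a). With probability $1-e^{-\Omega(r)}$ it also bounds the number of intermediate solutions by $e^{\max(\Lambda,0)-2r}$, and the number of far solutions by $e^\Lambda n^{2r}$. This gives (c).

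Now fix the design and let $\sigma$ be uniform. For each $j$, the outcomes of size $j$ that have fewer than $e^{-r}\binom nk/\binom mj$ solutions have total probability at most $e^{-r}$. So $Z\ge\max(1,e^{\Lambda-r})$ with probability at least $1-(m+1)e^{-r}$, and (b) follows. ∎

### 4.3 Change of Measure

The next lemma transfers properties of the planted set to most solutions of nearby outcomes.

**Lemma 4.3.** *Let $j\in\{k-1,k\}$. Let $\mathcal B$ be a family of $j$-sets, determined by the design, that contains each fixed $j$-set with probability $e^{-\Omega(\lambda)}$. Then w.o.p. at most $e^{-\Omega(\lambda)}Z$ sets $\tau\in\mathcal B$ satisfy $Y(\tau)\subseteq Y$ and $|Y\setminus Y(\tau)|\le\Delta$.*

*Proof.* Let $B(Y)$ be the number of these sets. Given the design, an outcome with $Z$ solutions has probability $Z/\binom nk$. Therefore
$$\mathbb E\frac{B(Y)}Z\le\binom nk^{-1}\mathbb E\sum_{S\subseteq[m]}B(S)\le(m+1)^\Delta\binom nk^{-1}\mathbb E|\mathcal B|=e^{-\Omega(\lambda)},$$
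since $(m+1)^\Delta=e^{O(\ln^2n)}$. Apply Markov's inequality. ∎

## 5 Proof Roadmap for Theorem 3.1: Flat Posteriors

### 5.1 First Steps

We will show that the posterior is flat as soon as $Z$ is somewhat larger than a cluster can be.

Call a deterministic number $K$ a *cluster bound* if $C\le K$ w.o.p. in the instance with $k$ infected among $n+2$ individuals. Adding a healthy individual preserves near solutions. So does adding an infected individual, if we add it to every solution. Hence $C\le K$ holds w.o.p. also in instances with $k-2$ or $k-1$ infected among at most $n$ individuals.

Give each $k$-set the label $\phi_i(\tau)=(\mathbf 1\{i\in\tau\},Y(\tau\setminus\{i\}))$. Let $y_i$ be the number of solutions $\tau$ with $\phi_i(\tau)=\phi_i(\sigma)$. The set of these solutions does not depend on $A_i$.

**Proposition 5.1.** *Let $K$ be a cluster bound. W.o.p., if $Z\ge Ke^{2\lambda}$ then:*

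*(a) $\mathsf{Nothing}$ holds;*

*(b) every $i\in\sigma$ whose number $u$ of private tests has $\pi_u\ge k^{-1/4}$ satisfies*
$$\ln(Z/y_i)=\ln(n/k)+\beta u+O(\eta).$$

Part (b) is needed only for the critical window.

*Proof of Theorem 3.1.* First let $c\le c_{\inf}$, and take $\varepsilon<\min(\gamma,1/2)$. By Lemma 4.1, w.o.p. $\Lambda=\ln\binom nk-mh(q)+\tilde O(\sqrt k)$. In case (a), use the trivial cluster bound $K=n^{3r}$. Lemma 4.2(b) gives $Z\ge Ke^{2\lambda}$, so Proposition 5.1 applies. Case (b) follows from Lemma 4.2(c).

If $c>c_{\inf}$, only case (b) can occur. Add healthy individuals until the population reaches the largest $n'$ with $\ln\binom{n'}k\le mh(q)-k$. The new instance satisfies (2.1) with $c_{\inf}$ in place of $c$ and some $\theta'\in(0,1)$. It retains all the old solutions, so the previous case suffices. ∎

*Proof of Corollary 3.2.* The events $\mathsf{Nothing}$ and $N=(1+o(1))k\Gamma$ are determined by the observation and hold w.o.p. On them, each survivor has $\mu_i=(1+o(1))/\Gamma$. Any estimate $\tau$ then has conditional expected correlation at most
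$$(1+o(1))\frac kN\cdot\frac{\min(|\tau|,N)}{\sqrt{|\tau|k}}\le(1+o(1))\sqrt{k/N}.\tag{5.1}$$
COMP has correlation exactly $\sqrt{k/N}$. ∎

### 5.2 Exchanging Tests

Throughout, $U$ denotes a subset of $Y$ of size at most $\Delta$. Let $\mathcal S(U)$ be the family of $(k-1)$-sets $\tau$ with $Y(\tau)=Y\setminus U$, and put $g(U)=|\mathcal S(U)|$. Let $\mu_i^U$ be the fraction of $\mathcal S(U)$ containing $i$, or $0$ if the family is empty. For a test $a$, define
$$\psi(U,a)=\sum_{i:\,a\in A_i}(\mu_i^U)^2.$$
We want to show that $g(U)$ essentially depends only on $|U|$. The basic step is the following inequality.

**Lemma 5.2.** *W.o.p., for all $U$, all $b\in U$ and all $a\in Y\setminus U$,*
$$g(U-b+a)\ge\big(1-\sqrt{8\lambda\psi(U,a)}\big)\,g(U).$$

The overlap bound makes $\psi(U,a)$ small for most $a$. This is enough to compare a maximum with an average. For a $\Delta$-set $A\subseteq Y$, let $f(A)=\sum_{U\subseteq A}g(U)$. This is the number of solutions that a new individual with column $A$ would create. Let $\bar f$ be its average over such $A$.

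**Lemma 5.3.** *If $K$ is a cluster bound, then w.o.p. $\max f\le2\bar f+n^{-2}\max(Z,Ke^\lambda)$.*

From this we deduce that no individual has a large marginal.

**Lemma 5.4.** *If $K$ is a cluster bound, then w.o.p. $Z\ge Ke^\lambda$ implies $\max_i\mu_i=O(1/\Gamma)$.*

The proofs of Lemmas 5.3 and 5.4 use $K$ only for instances with one infected individual fewer. Both lemmas therefore remain valid, with the same $K$, if $k$ is replaced by $k-1$ or if $o(n)$ healthy individuals are removed. With $k-1$ in place of $k$, Lemma 5.4 makes $\psi(U,a)$ small for every $a$.

*Proof of Proposition 5.1.* Put $z=e^{-\ln^2n}Z$, so that $z\ge Ke^\lambda$. Let $\mathcal B$ consist of the $(k-1)$-sets for which the implication in Lemma 5.4 fails when they are taken as the infected set. By Lemma 4.3, every $\mathcal S(U)$ with $g(U)\ge z$ has a member outside $\mathcal B$. For such $U$ we therefore have $\max_i\mu_i^U=O(1/\Gamma)$. Only survivors have $\mu_i^U>0$, so Lemma 4.1(b) gives $\psi(U,a)=O(1/\Gamma)$ for every $a$.

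Let $g_u=\max_{|U|=u}g(U)$, and suppose that $g_u\ge2z$. Any $u$-set can be reached from a maximiser by at most $\Delta$ exchanges. By Lemma 5.2, each exchange loses a fraction $O(\sqrt{\lambda/\Gamma})$ as long as $g\ge z$. So $g$ never falls below $z$ along the way, and for all $|U|=u$,
$$g(U)(1-\mu_i^U)=\big(1+O(\Delta\sqrt{\lambda/\Gamma})\big)g_u+O(z).\tag{5.2}$$
If $g_u<2z$, then (5.2) holds trivially.

For a survivor $i$ and $U\subseteq A_i$, the left side of (5.2) counts the solutions that contain $i$ and in which its private tests are exactly $U$. Summing over $U\subseteq A_i$ gives
$$\mu_i=\big(1+O(\Delta\sqrt{\lambda/\Gamma})\big)\frac1Z\sum_u\binom\Delta ug_u+n^{-\omega(1)}.$$
The main term does not depend on $i$. Since $\sum_i\mu_i=k$ and $N\sim k\Gamma$, part (a) follows.

Next fix $u$, and sum (5.2) over all survivors $i$ and all $u$-subsets of $A_i$. The left side counts pairs of a solution and a member with $u$ private tests. By Lemma 4.1(c) and Lemma 4.3 with $j=k$, this count is $Z(k\pi_u+\tilde O(\sqrt k))$. If $\pi_u\ge k^{-1/4}$, then using $N=(1+O(\eta))np$ we get
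$$\frac{g_u}Z=(1+O(\eta))\frac kNq^u(1-q)^{\Delta-u}=(1+O(\eta))\frac kne^{-\beta u}.$$
For $i\in\sigma$, the number $y_i$ is the left side of (5.2) with $U$ the set of private tests of $i$ in $\sigma$. This proves (b). ∎

## 6 Remaining Proofs from Section 5

### 6.1 Proof of Lemma 5.2

Fix tests $a\ne b$. Condition on $\sigma$ and on all the sets $A_i\setminus\{a,b\}$. This determines $Y\setminus\{a,b\}$ and each $|A_i\cap\{a,b\}|$. The individuals in exactly one of the two tests have independent uniform choices $\omega_i\in\{a,b\}$, and no other randomness remains.

Fix a set $R$ obtained from $Y\setminus\{a,b\}$ by deleting at most $\Delta$ tests. Let $F(\omega)$ count the $(k-1)$-sets $\tau$ with $Y(\tau)=R\cup\{a\}$. If $\bar\omega$ reverses all choices, then $F(\bar\omega)$ counts the sets that have $Y(\tau)=R\cup\{b\}$ under $\omega$.

Let $v_i(\omega)$ be the fraction of the sets counted by $F(\omega)$ that contain $i$. Here $i$ ranges over the individuals with a choice, and $v_i(\omega)=0$ unless $\omega_i=a$. A set is still counted if none of its members changes its choice. Hence, for every $\omega'$,
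$$F(\omega')\ge F(\omega)\Big(1-\sum_{i:\,\omega_i'\ne\omega_i}v_i(\omega)\Big).\tag{6.1}$$

Let $z_0$ be the least number with $\Pr(F\le z_0)\ge e^{-\lambda}$. Since $\bar\omega$ is uniform, $F(\bar\omega)\ge z_0$ with probability at least $1-e^{-\lambda}$.

Apply Fact A.2 to the event $\{F\le z_0\}$ with $x=\sqrt{8\lambda}$. With probability at least $1-e^{-\lambda}$, there is an $\omega'$ with $F(\omega')\le z_0$ for which the sum in (6.1) is at most $\sqrt{8\lambda}\,\|v(\omega)\|_2$. On both events,
$$F(\bar\omega)\ge z_0\ge F(\omega')\ge\big(1-\sqrt{8\lambda}\,\|v(\omega)\|_2\big)F(\omega).$$
Take a union bound over the $e^{O(\ln^2n)}$ choices of $a,b,R$. For $R=Y\setminus(U\cup\{a\})$ we have $F(\omega)=g(U)$, $F(\bar\omega)=g(U-b+a)$ and $\|v(\omega)\|_2^2=\psi(U,a)$. ∎

### 6.2 Proof of Lemma 5.3

Put $z=e^{-\ln^2n}\max(Z,Ke^\lambda)$. Apply Lemma 4.3 to the $(k-1)$-sets which, taken as the infected set, have $C>K$ or violate Lemma 4.2(b). Suppose that $g(U)\ge z$, and draw $\tau,\tau'$ independently and uniformly from $\mathcal S(U)$. Then
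$$\Pr(|\tau\cap\tau'|\ge r)\le\frac{e^{-\Omega(\lambda)}Z}{g(U)}+\frac K{g(U)}+e^{-r}=e^{-\Omega(\lambda)}.$$
Consequently
$$\sum_a\psi(U,a)=\Delta\,\mathbb E|\tau\cap\tau'|\le2r\Delta\qquad\text{whenever }g(U)\ge z.\tag{6.2}$$

Now let $U_0=\{b_1,\dots,b_u\}$ have $g(U_0)\ge2z$. Draw $a_1,\dots,a_u$ independently and uniformly from $Y$, and set $U_j=U_{j-1}-b_j+a_j$. Call step $j$ successful if $a_j\notin U_{j-1}$ and $\psi(U_{j-1},a_j)\le\ln^{-6}n$.

By Lemma 5.2, a successful step loses at most a fraction $O(\ln^{-3/2}n)=o(1/\Delta)$ of $g$. So $g\ge z$ as long as all steps have succeeded. By (6.2), the next step then fails with probability $\tilde O(r/k)=o(1/\Delta)$. Thus with probability $1-o(1)$ the $a_j$ are distinct and $g(\{a_1,\dots,a_u\})\ge(1-o(1))g(U_0)$.

Let $\bar g_u$ be the average of $g$ over the $u$-subsets of $Y$. We have shown that $g(U)\le2\bar g_{|U|}+2z$ for every $U$. Since $\bar f=\sum_u\binom\Delta u\bar g_u$, we obtain $\max f\le2\bar f+2^{\Delta+1}z$, which implies the claim. ∎

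### 6.3 Proof of Lemma 5.4

Split the healthy individuals into $2k$ blocks of nearly equal size, independently of the design. For a block $J$, let $f_J$ be the function $f$ of the instance with $J$ removed. W.o.p. Lemma 5.3 holds for all these instances.

Counting the solutions with exactly one member in $J$ gives
$$Z\ge\sum_{i\in J:\ A_i\subseteq Y}f_J(A_i).$$
Condition on the columns outside $J$. The contributions of the individuals $i\in J$ are then independent, lie in $[0,\max f_J]$, and have mean $p_Y\bar f_J$. Also $|J|p_Y=\Theta(\Gamma)=n^{\Omega(1)}$ w.o.p. By the Chernoff bound, w.o.p. every block satisfies
$$\bar f_J\ge\tfrac13\max f_J\quad\Longrightarrow\quad Z\ge\Omega(\Gamma)\max f_J.\tag{6.3}$$

Suppose that $Z\ge Ke^\lambda$, and let $i_0$ maximise $\mu_i$, so that $\mu_{i_0}\ge k/n$. A solution meets at most half of the blocks. Hence some block $J$ is avoided by at least half of the solutions containing $i_0$. Deleting $i_0$ from these solutions shows that
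$$\max f_J\ge f_J(A_{i_0})\ge\mu_{i_0}Z/2\ge Z/n.$$
The additive error in Lemma 5.3 is $O(Z/n^2)$, so the premise of (6.3) holds for $J$. Its conclusion gives $\mu_{i_0}=O(1/\Gamma)$. ∎

## 7 Proof Roadmap for Theorem 3.3: The Critical Window

Now $c=c_{\inf}$. For $m\sim ck\ln(n/k)$, differentiation gives
$$\frac{d}{dm}\big(mh(q_m)\big)=h(q)+\nu q\beta+o(1)=\chi+o(1).\tag{7.1}$$
Let $\mathcal M$ be the interval of integers $m\sim ck\ln(n/k)$ with $|mh(q_m)-\ln\binom nk|\le k$. Outside $\mathcal M$ we can use Theorem 3.1. All estimates below are uniform over $m\in\mathcal M$.

### 7.1 A Growing Population

Take $\sigma=[k]$ and add healthy individuals $k+1,k+2,\dots$ one at a time. A subscript $t$ refers to the instance with the first $t$ healthy individuals, so the instance of interest is $t=n-k$. Let $I$ be the set of integers in $[n/10,10n]$. Since $k^2/n\le r$, for $t\in I$ we have
$$\Lambda_t=k\ln t-\ln k!-\ln\binom mM+O(r).\tag{7.2}$$
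W.o.p. $\Lambda_t\le-k$ at the left end of $I$ and $\Lambda_t\ge k$ at the right end.

**The cluster is predictable.** Put $s(t)=\mathbb E\ln C_t$.

**Lemma 7.1.** *For $t=\Theta(n)$ we have $0\le s(t)-s(t-1)\le\tilde O(r/t)$, and w.o.p. $|\ln C_t-s(t)|\le\tilde O(\sqrt r)$.*

**The transition happens at a hitting time.** Set
$$T=\eta\sqrt k,\qquad \zeta=\frac\lambda{\eta\Gamma},\qquad H_t=\ln Z_t-s(t).$$
Note that $\tilde O(\sqrt r)=o(T)$ and $\zeta=\tilde O(\eta^4)$. Let $t^*$ be the least $t\in I$ with $H_t\ge3T$, or $\max I$ if there is none.

**Proposition 7.2.** *W.o.p. the following hold for all $t\le t'$ in $I$.*

*(a) If $H_t\ge T$, then both conclusions of Proposition 5.1 hold at time $t$.*

*(b) $H_{t^*}=3T+O(1/\Gamma)$ and $\Lambda_{t^*}=\tilde O(r)+O(T)$.*

*(c) If $H_t\ge2T$, then $H_{t'}-H_t=(1+O(\eta))\,k\ln(t'/t)+O(\zeta)$.*

*(d) If $t\ge t^*$, then $\mathsf{Nothing}$ holds at time $t$. If $k\ln(t^*/t)\ge12T$, then $C_t\ge(1-e^{-T}-e^{-r})Z_t$.*

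**The hitting time is governed by $M$.** Flatness tells us how $t^*$ responds when one column is resampled, which leads to a variance bound.

**Proposition 7.3.** $\operatorname{Var}(k\ln t^*+\beta M)=O(\eta k)$.

Put $w=\eta^{1/3}\sqrt k$. By Chebyshev's inequality and Lemma 4.1(a), there is a deterministic $\xi_m$ such that w.h.p.
$$\Big|k\ln t^*-\ln\binom mM-\xi_m\Big|\le w.\tag{7.3}$$
By (7.2) and Proposition 7.2(b), $\xi_m=\ln k!+\tilde O(r)+O(w)$. The last ingredient says that $\xi_m$ varies slowly.

**Lemma 7.4.** *If $m,m'\in\mathcal M$ and $|m-m'|\le\sqrt k/\ln n$, then $|\xi_m-\xi_{m'}|\le4w$.*

### 7.2 Putting it Together

*Proof of Theorem 3.3.* Let $m\in\mathcal M$ and $W_m=k\ln(n-k)-\ln\binom mM-\xi_m$. By (7.3) and Proposition 7.2(d), for small $\varepsilon$ we have w.h.p.
$$W_m\ge2w\ \Rightarrow\ \mathsf{Nothing},\qquad W_m\le-2w\ \Rightarrow\ \mathsf{All}_\varepsilon.\tag{7.4}$$
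It remains to remove the dependence of $\xi_m$ on $m$. Consider
$$\Psi(m):=k\ln(n-k)-mh(q_m)-\xi_m=\ln\binom nk-mh(q_m)+\tilde O(r)+O(w).$$
This function changes sign on $\mathcal M$, and its increments are $O(w)$ by Lemma 7.4. Choose $m^*\in\mathcal M$ with $\Psi(m^*)=O(w)$, and set
$$\Xi=m^*h(q_{m^*})-\ln\binom nk=\tilde O(r)+O(w),\qquad W=\ln\binom nk+\Xi-\ln\binom mM.$$
Iterating Lemma 7.4 gives
$$W_m-W=\Psi(m^*)+\xi_{m^*}-\xi_m=O(w)\big(1+|m-m^*|\,k^{-1/2}\ln n\big).$$
By (7.1) and Lemma 4.1(a), w.o.p.
$$W=-(\chi+o(1))(m-m^*)+\beta(M-\mathbb EM)+\tilde O(1).\tag{7.5}$$
Since $|M-\mathbb EM|\le\sqrt k\ln n$ w.h.p., we get $|m-m^*|=O(|W|+\sqrt k\ln n)$. Hence w.h.p.
$$W_m=(1+o(1))W+O(w\ln^2n).$$
For sufficiently small $\varepsilon<\gamma/15$, the theorem now follows from (7.4).

If $m\notin\mathcal M$, then w.o.p. $W$ has the sign of $\ln\binom nk-mh(q)$, and Theorem 3.1 applies.

Finally, if $\theta<2\kappa/(1+2\kappa)$, we can choose $\gamma>1/2$. Then $|\Xi|\le k^{1/2-\Omega(1)}$, and $\Xi$ can be replaced by $0$ after decreasing $\varepsilon$. ∎

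*Proof of Corollary 3.4.* Two given tests are both negative with probability $q^2\big(1-\frac{\Delta}{(m-1)(m-\Delta)}\big)^k$. Hence $\operatorname{Var}M\sim m(q(1-q)+q^2\ln q)$.

Moreover $|q_m-q_*|=O(|m-m^*|/m)=o(|q_*-1/2|)$, so $\beta^2\operatorname{Var}M\sim m^*V$. By (7.5) and Fact A.4, $-W/\sqrt{m^*V}$ converges in law to a normal variable with mean $x$ and variance $1$. The hypothesis on $q_*$ gives $k^{1/2-\varepsilon}=o(\sqrt{m^*V})$. Therefore
$$\Pr(\mathsf{All}_\varepsilon)\ge\Phi(x)-o(1),\qquad\Pr(\mathsf{Nothing})\ge1-\Phi(x)-o(1).$$
On $\mathsf{All}_\varepsilon$, a uniformly random solution has correlation $1-o(1)$ w.h.p., and a random member of it is infected w.h.p. On $\mathsf{Nothing}$ with $N\sim k\Gamma$, all marginals are $o(1)$ and (5.1) holds. There every algorithm succeeds at either task with conditional probability $o(1)$. ∎

## 8 Remaining Proofs from Section 7

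We begin with a counting observation.

**Lemma 8.1.** *Suppose that the design determines disjoint families of $k$-sets, called cells, with $Y(\cdot)$ constant on each cell. Consider the event that $\sigma$ lies in a cell and that, for some $i$, less than an $e^{-x}$ fraction of that cell has label $\phi_i(\sigma)$. Its probability is at most $n(2^\Delta+1)e^{-x}$. In particular, w.o.p. $e^{-\lambda}Z\le y_i\le Z$ for all $i$.*

*Proof.* Fix the design and $i$. On a cell, $\phi_i$ takes at most $2^\Delta+1$ values. The rare values thus account for at most a $(2^\Delta+1)e^{-x}$ fraction of the cell, and $\sigma$ is uniform. For the last claim, let the cells be the level sets of $Y(\cdot)$. ∎

### 8.1 Proof of Lemma 7.1

Let $v_i$ be the fraction of near solutions with $\phi_i(\tau)\ne\phi_i(\sigma)$, and put $D_i=-\ln(1-v_i)$. Then $D_i\le\ln C_t=O(n)$. Changing $A_i$ decreases $\ln C_t$ by at most $D_i$.

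Let $\tau$ be near and $\phi_i(\tau)\ne\phi_i(\sigma)$. Then either $i\in\sigma\triangle\tau$, or $i$ is the only member of $\sigma\cap\tau$ in some test of $Y(\sigma\triangle\tau)$. Hence $\sum_iv_i\le2r(\Delta+1)$.

Call a $k$-set $\tau$ *isolated* if no $k$-set $\tau'$ with $Y(\tau')=Y(\tau)$ has $r\le|\tau'\setminus\tau|\le2r$. By the triangle inequality, the clusters of two isolated sets are equal or disjoint. Use these clusters as cells in Lemma 8.1, with $x=\ln^5n$. Together with Lemma 4.2(a), this shows that all $D_i\le\ln^5n$ with probability $1-e^{-\Omega(\ln^5n)}$.

On this event, $D_i\le(1+D_i)v_i\le(1+\ln^5n)v_i$. So both $\sum_iD_i$ and $\sum_iD_i^2$ are $\tilde O(r)$. The exceptional event is negligible even in the $L^\lambda$ norm. Fact A.3 therefore gives $\|\ln C_t-s(t)\|_\lambda=\tilde O(\sqrt r)$, and Markov's inequality gives the concentration claim.

Finally, $\ln C_t-\ln C_{t-1}=D_{k+t}$. By symmetry among the $t$ healthy individuals, its mean is at most $t^{-1}\mathbb E\sum_iD_i=\tilde O(r/t)$. ∎

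### 8.2 Proof of Proposition 7.2

By a union bound, we may assume the conclusions of Lemmas 4.1, 4.2 and 7.1 for all $t\in I$.

**Part (a).** By Lemma 7.1, $K=\exp(s(t+2)+T/2)$ is a cluster bound at time $t$, and $Ke^{2\lambda}\le e^{s(t)+T}$. Apply Proposition 5.1.

**Part (b).** If $\Lambda_t\le-r\ln^2n$, then $Z_t=C_t$ and $H_t<T$. On the other hand, $H_t\ge\Lambda_t-\tilde O(r)$ by Lemma 4.2(b). So the level $3T$ is reached in $I$, and $t^*>\min I$.

By (a), the last arrival at time $t^*$ has marginal $O(1/\Gamma)$. Hence
$$H_{t^*}-H_{t^*-1}\le\ln(Z_{t^*}/Z_{t^*-1})=O(1/\Gamma).$$
This gives the value of $H_{t^*}$. The two bounds above then give the estimate for $\Lambda_{t^*}$.

**Part (c).** Let $X_j$ be $k/(jp)$ if individual $k+j$ survives, and $0$ otherwise. If $H_j\ge T$, then (a) and Lemma 4.1 give
$$\ln(Z_j/Z_{j-1})=-\ln(1-\mu_{k+j})=(1+O(\eta))X_j,$$
where the marginal is taken at time $j$. Given the infected columns, the $X_j$ are independent and of size $O(1/\Gamma)$, with means $(1+O(\eta))k/j$. By Bernstein's inequality, w.o.p. all $t\le t'$ in $I$ satisfy
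$$\sum_{t<j\le t'}X_j=(1+O(\eta))\,k\ln(t'/t)+O(\zeta).$$
Also $s(t')-s(t)=\tilde O(r)\ln(t'/t)=O(\eta)\,k\ln(t'/t)$. This proves (c), with fixed implied constants, provided that $H_j\ge T$ for all $t<j\le t'$.

The proviso follows by induction on $t'$. The estimate up to $t'-1$ gives $H_{t'-1}\ge2T-o(1)$, and $H$ decreases by at most $o(1)$ in one step.

**Part (d).** The first claim follows from (a), (b) and (c).

For the second, let $F_t$ be the number of far solutions. Each has at least $k-r$ healthy members. Ordering the first $t'$ healthy individuals at random therefore shows that $\mathbb E[F_t/Z_{t'}]\le(t/t')^{k-r}$. Hence w.o.p. $F_t\le e^\lambda(t/t')^{k-r}Z_{t'}$ for all $t\le t'$ in $I$. Take $t'=t^*$ and $x=k\ln(t^*/t)\ge12T$. Then
$$\ln\frac{F_t}{C_t}\le\lambda-\Big(1-\frac rk\Big)x+\big(s(t^*)+3T+1\big)-\big(s(t)-T\big)\le5T-\frac x2\le-T.$$
Intermediate solutions contribute at most $e^{-r}Z_t$. ∎

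### 8.3 Proof of Proposition 7.3

We use the Efron–Stein inequality. Resample one column $A_i$, and mark the new quantities with a tilde. We may assume that Proposition 7.2, and the last claim of Lemma 8.1 at all times in $I$, hold for both designs. The exceptional event contributes $o(1)$ in total.

Let $t=\min(t^*,\tilde t^*)$ and $d=\ln\tilde Z_t-\ln Z_t$. If $i>k+t$, then $d=0$. Otherwise $y_i$ is the same for both designs, so $|d|\le\lambda$.

One of $H_t,\tilde H_t$ equals $3T+O(1/\Gamma)$, so both are at least $2T$. Apply Proposition 7.2(b) and (c) to the design with the later hitting time. This gives
$$k\ln\tilde t^*-k\ln t^*=-d+O(\eta|d|+\zeta).\tag{8.1}$$
The conclusions of Proposition 5.1 also hold at time $t$ for both designs.

**Healthy $i$.** Here $\tilde M=M$. The hitting time changes only if $i$ survives in one of the designs, which has probability $O(p)$. In that case $|d|=O(1/\Gamma)$, because $y_i=(1-\mu_i)Z_t$. By (8.1) and $\Gamma\ge\eta^{-5}$, healthy individuals contribute $O(np\zeta^2)=\tilde O(\eta^3k)$ to the Efron–Stein sum.

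**Infected $i$.** Let $u$ and $\tilde u$ be the numbers of private tests of $i$, so that $\tilde M-M=\tilde u-u$. By Lemma 4.1(c), both $\pi_u$ and $\pi_{\tilde u}$ are at least $k^{-1/4}$, except with probability $\tilde O(k^{-1/4})$.

When they are, Proposition 5.1(b) gives $d=\beta(\tilde M-M)+O(\eta)$. By (8.1), $k\ln t^*+\beta M$ then changes by $\tilde O(\eta)$. Otherwise it changes by $\tilde O(1)$. Infected individuals thus contribute $\tilde O(\eta^2k+k^{3/4})=O(\eta k)$. ∎

### 8.4 Proof of Lemma 7.4

We express the hitting time through a quantity that does not involve the negative tests. Let $t^\circ$ be the least $t\ge0$ with $C_t\le Z_t/2$, and let $N^\circ$ be the number of healthy survivors at that time. Let $P_{\rm cov}(M)$ be the probability that $k$ independent uniform $\Delta$-subsets of $[M]$ cover $[M]$. Put
$$\Theta=k\ln N^\circ+\ln P_{\rm cov}(M).$$
Given $Y$, the infected columns form a uniform cover of $Y$, and the columns of successive healthy survivors are independent uniform $\Delta$-subsets of $Y$. Hence the conditional law of $\Theta$ given $M$ does not depend on $m$.

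**$\Theta$ is close to $\xi_m$.** W.o.p. $Z_t=C_t$ at $t=\min I$, and hence at all earlier times. Also $C_{t^*}\le Z_{t^*}/2$ by Lemma 7.1. So Proposition 7.2(d) gives $t^\circ\in I$ and $0\le k\ln(t^*/t^\circ)\le12T$. By Lemma 4.1(b), $k\ln N^\circ=k\ln(t^\circ p_Y)+o(T)$.

The probability mass function $P_m$ of $M$ satisfies
$$P_m(M)=\binom mMp_Y^k\,P_{\rm cov}(M),\tag{8.2}$$
and $m^{-2}\le P_m(M)\le1$ w.h.p. Thus $\Theta=k\ln t^*-\ln\binom mM+O(T)$ w.h.p. By (7.3), $|\Theta-\xi_m|\le2w$ w.h.p.

**Changing $m$.** Formula (8.2) gives
$$\frac{P_j(x)}{P_{j-1}(x)}=\frac{jq_j}{j-x}.$$
Suppose that $|x-(1-q_m)m|\le\sqrt k\ln n$, which holds w.h.p. for $x=M$. The function $j\mapsto(1-q_j)j$ has bounded derivative. So the ratio is $1+O(k^{-1/2})$ for all $j$ between $m$ and $m'$.

It follows that $P_{m'}(x)=(1+o(1))P_m(x)$ for these $x$. The laws of $M$, and therefore those of $\Theta$, under $m$ and $m'$ are at total variation distance $o(1)$. The intervals $\xi_m\pm2w$ and $\xi_{m'}\pm2w$ must then intersect. ∎

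## Appendix A: Tool Box

**Fact A.1** ([JP83, DR98]). *For a fixed set $S$ of individuals, the indicators $\mathbf 1\{a\in Y(S)\}$, $a\in[m]$, are negatively associated. A sum $X$ of some of them, with mean $\bar x$, satisfies $\Pr(|X-\bar x|\ge x)\le2e^{-2x^2/m}$. For $0<x\le\bar x$, it also satisfies $\Pr(X\le x)\le e^{-\bar x}(e\bar x/x)^x$.*

**Fact A.2** (Convex distance inequality [Tal95]). *Let $\mathcal A$ be an event of positive probability in a finite product space, and let $x>0$. With probability at least $1-e^{-x^2/4}/\Pr(\mathcal A)$, a random point $\omega$ has the following property. For every nonnegative vector $v$ there is an $\omega'\in\mathcal A$ with $\sum_{i:\,\omega_i\ne\omega_i'}v_i\le x\|v\|_2$.*

**Fact A.3** ([BBLM05, Proposition 1, Theorems 2 and 4]). *Let $F$ be a function of independent variables $X=(X_i)$, and let $F^{(i)}$ be its value after $X_i$ is resampled. Then $\operatorname{Var}F\le\frac12\sum_i\mathbb E(F-F^{(i)})^2$ (Efron–Stein). If $F-F^{(i)}\le D_i(X)$ for nonnegative functions $D_i$, then for every $x\ge2$,*
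$$\|F-\mathbb EF\|_x\le4x\,\Big\|\Big(\sum_iD_i^2\Big)^{1/2}\Big\|_x.$$

**Fact A.4** ([VM82]). *Let $M$ be the size of the union of $k$ independent uniform $\Delta$-subsets of $[m]$. If $\operatorname{Var}M\to\infty$, then $(M-\mathbb EM)/\sqrt{\operatorname{Var}M}$ converges in law to a standard normal variable.*
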